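# DIMENSION-FREE STABILITY OF GAUSSIAN BRUNN–MINKOWSKI INEQUALITIES: APPLICATION TO PROBABILISTICALLY CONSTRAINED OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the standard Gaussian measure satisfies
$$\gamma\Big(\frac{A+B}{2}\Big)\ge\sqrt{\gamma(A)\gamma(B)}\,\big(1+\kappa\,\gamma(A\triangle B)^2\big)$$
for all Borel sets, with a constant $\kappa>0$ independent of the dimension. The exponent is optimal. We also prove that near equality in the midpoint Ehrhard–Borell inequality forces two Borel sets to be nearly nested, uniformly in the dimension. For convex sets the remainder is explicit and of optimal cubic order. The proofs reduce these statements to the plane and the line; in the plane we use a theorem of Figalli, van Hintum and Tiba. As consequences, we bound the curvature of regular Gaussian distribution functions from below for all correlation matrices and prove a conjecture of De, Nadimpalli and Servedio. For optimization problems with a binding Gaussian probabilistic constraint, we bound the probability that exact and perturbed solutions have different outcomes, independently of dimension, correlations and costs.

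*Mathematics Subject Classification.* 60E15; 52A40; 90C15; 90C31.

*Key words and phrases.* Ehrhard–Borell inequality, log-concavity, stability, Gaussian distribution function, probabilistic constraints.

## 1. Introduction

A decision that must cover an $s$-dimensional Gaussian demand $\xi$ with reliability $p$ is commonly found by solving
$$\min\{c^Tx\mid x\in X,\ \mathbb P(Tx\ge\xi)\ge p\},\tag{1}$$
where $X\subset\mathbb R^N$ is convex and $T$ is a matrix. Since the law of $\xi$ is only approximately known, one wants to know how much an error in it can change the outcome.

Henrion [10] bounded the gradient of a Gaussian distribution function from below, for independent components and for a class of correlation matrices called amenable. This gave explicit sensitivity estimates for optimal values. Optimal solutions depend on second derivatives. The Hölder estimate of Henrion and Römisch [11] rests on a strong concavity assumption, and its constants depend on the problem.

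We compare two decisions by the probability that one covers the demand and the other does not. If their average is hardly more reliable than they are, must this probability be small? This is the stability question for the log-concavity of the standard Gaussian measure $\gamma$ (see [17]),
$$\gamma\Big(\frac{A+B}{2}\Big)\ge\sqrt{\gamma(A)\gamma(B)},\tag{2}$$
and for its sharp form, due to Ehrhard [5] for convex sets and to Borell [2] for Borel sets:
$$\gamma\Big(\frac{A+B}{2}\Big)\ge M(\gamma(A),\gamma(B)),\qquad M(a,b):=F\Big(\frac{q_a+q_b}{2}\Big).\tag{3}$$
Here $F$ is the standard normal distribution function and $q_a:=F^{-1}(a)$.

The equality cases of (3) were determined by Shenfeld and van Handel [19]. Dimension-free stability is known for a limiting case, the Gaussian isoperimetric inequality [1, 6, 16]. For the Brunn–Minkowski inequality there are high-dimensional estimates in transportation distance [7]. Sharp $L^1$ stability of the Prékopa–Leindler inequality was proved in [9], with constants depending on the dimension. De, Nadimpalli and Servedio [4, Section 1.5] describe dimension-free stability of (3) as open.

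Put $d(A,B):=\min\{\gamma(A\setminus B),\gamma(B\setminus A)\}$. We establish the following in every dimension, for sets with measures in $(0,1)$.

- For Borel sets, the right side of (2) can be multiplied by $1+\kappa\gamma(A\triangle B)^2$, with an absolute constant $\kappa>0$ (Theorem 3.3).
- For Borel sets, a term $\Gamma(d(A,B))$ can be added to the right side of (3), where $\Gamma$ is a universal function, positive away from zero (Theorem 4.4).
- For convex sets, one can add $d(A,B)^3/320$ in (3) and $\frac\pi4d(A,B)^3$ in (2). The exponent and the constant $\pi/4$ are best possible (Theorem 4.4).

Neither $\kappa$ nor $\Gamma$ is computed explicitly. Of these three results, only the first depends on [9].

The method is to replace $\gamma$ by a Gaussian distribution on a plane or a line (Section 2). Reductions of this type go back to Lovász and Simonovits [14]. The idea of lowering the rank in directions that leave prescribed quantities unchanged comes from the stochastic localization arguments of Klartag [12] and of Eldan, Koehler and Zeitouni [8]. We use a variational form of it. Sections 3 and 4 prove the inequalities, Section 5 derives curvature estimates, and Section 6 returns to problem (1).

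We write $f:=F'$ and $I(a):=f(q_a)$, so that $I'=-q$ and $I''=-1/I$. We set $M(a,b):=0$ if $ab=0$. Midpoint sets of Borel sets are analytic, hence measurable. The rank of $\mathcal N(x,\Sigma)$ is that of $\Sigma$. By taking preimages under affine maps, all our inequalities pass from $\gamma$ to arbitrary Gaussian distributions.

## 2. Reduction to Gaussian distributions of low rank

**Lemma 2.1.** *Let $g:\mathbb R^n\to[0,1]^k$ be smooth with compact support, and let $\Psi$ be Lipschitz on a neighborhood of $[0,1]^k$. Assume that for each $m\in[0,1]^k$ there is a subspace $N_m$ of codimension at most $r$ such that*
$$\Psi(m+tv)+\Psi(m-tv)\le2\Psi(m)+o(t^2)\qquad\forall v\in N_m.$$
*Then the infimum of $\Psi(\int g\,d\nu)$ over all Gaussian distributions $\nu$ equals the infimum over those of rank at most $r$.*

*Proof.* Put $m(x,\Sigma):=\int g\,d\mathcal N(x,\Sigma)$. For $\varepsilon>0$, the continuous and coercive function
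$$\Psi(m(x,\Sigma))+\varepsilon\big(\|x\|^2+2\operatorname{tr}\Sigma\big)$$
has a minimizer $(x,\Sigma)$ with $\Sigma$ positive semidefinite. Letting $\varepsilon\to0$ proves the lemma once we know that $\operatorname{rank}\Sigma\le r$.

Suppose the rank is larger, and write $m:=m(x,\Sigma)$. The range of $\Sigma$ then contains a unit vector $e$ for which the directional derivative $v:=\partial_em(x,\Sigma)$ lies in $N_m$. For small $t$, the matrix $\Sigma_t:=\Sigma-t^2ee^T$ is positive semidefinite.

Let $G(u):=m(x+ue,\Sigma_t)$ and $Z\sim\mathcal N(0,1)$. The derivatives of $G$ are bounded uniformly in $t$, so
$$m=\mathbb E\,G(tZ)=G(0)+\tfrac{t^2}2G''(0)+O(|t|^3),\qquad v=\mathbb E\,G'(tZ)=G'(0)+O(t^2).$$
Hence $m(x\pm te,\Sigma_t)=m\pm tv+O(|t|^3)$. Averaged over these two competitors, the term $\Psi$ rises by at most $o(t^2)$, while the penalty falls by $\varepsilon t^2$. This contradicts minimality. □

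**Definition 2.2.** A function $J:[0,1]^2\times\mathbb R\to\mathbb R$ is called *$r$-reducible* if:

1. it is nondecreasing in its first two arguments and nonincreasing in the third;
2. it is continuous on $[0,1)^2\times\mathbb R$ and locally Lipschitz on $(0,1)^2\times\mathbb R$;
3. for each $m\in(0,1)^2\times\mathbb R$, one has $J(m+tv)+J(m-tv)\ge2J(m)-o(t^2)$ for all $v$ in some subspace of codimension at most $r$.

**Example 2.3.** For $\kappa\ge0$, the function
$$J(m)=\sqrt{m_1m_2}\,\big(1+\kappa[m_1+m_2-2m_3]_+^2\big)$$
is 2-reducible, because it is convex in $m_3$.

**Example 2.4.** Let $\Gamma:[0,\infty)\to\mathbb R$ be convex and nondecreasing. Then
$$J(m)=M(m_1,m_2)+\Gamma\big([\min\{m_1,m_2\}-m_3]_+\big)$$
is 1-reducible. Take $v$ with $v_1/I(m_1)=v_2/I(m_2)=:\lambda$, and let $h_i(t)$ be the quantile of $m_i+tv_i$. At $t=0$ we have $h_i'=\lambda$ and $h_i''=\lambda^2h_i$. The same holds for $h:=(h_1+h_2)/2$, whence
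$$(F\circ h)''=f(h)\,(h''-hh'^2)=0.$$
(This cancellation also underlies the heat flow proof in [2].) Moreover, $\min\{m_1+tv_1,m_2+tv_2\}$ is affine near $t=0$, since $m_1=m_2$ forces $v_1=v_2$. So the second term is convex along $v$ near $t=0$.

The function remains 1-reducible if $M$ is replaced by $\sqrt{m_1m_2}$, which is affine along directions with $v_1/m_1=v_2/m_2$.

**Proposition 2.5.** *Let $J$ be $r$-reducible. Suppose that*
$$\nu\Big(\frac{A+B}2\Big)\ge J\big(\nu(A),\nu(B),\nu(A\cap B)\big)\tag{4}$$
*for all compact $A,B\subset\mathbb R^n$ and all Gaussian $\nu$ of rank at most $r$. Then (4) holds for $\nu=\gamma$ and all Borel sets of measure less than one. If the hypothesis holds for compact convex sets, the conclusion holds for convex sets.*

*Proof.* By approximation from inside, we may assume that $A,B$ are compact. Put $C:=(A+B)/2$, and let a subscript $\eta$ denote the closed $\eta$-neighborhood. This operation preserves convexity, and $(A_\eta+B_\eta)/2=C_\eta$. Choose smooth functions with
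$$1_A\le g_1\le1_{A_\eta},\quad 1_B\le g_2\le1_{B_\eta},\quad 1_{A_\eta\cap B_\eta}\le g_3\le1_{A_{2\eta}\cap B_{2\eta}},\quad 1_{C_\eta}\le g_4\le1_{C_{2\eta}}.$$
For $\theta\in(0,1)$ and $0\le\tau<1-\theta$, define
$$\Psi_\tau(m):=m_4-J(\theta m_1+\tau,\theta m_2+\tau,m_3).$$
By monotonicity and (4) for $A_\eta,B_\eta$, we have $\Psi_0(\int g\,d\nu)\ge0$ whenever $\nu$ has rank at most $r$.

Lemma 2.1 applies to $\Psi_\tau$ for $\tau>0$, and $\Psi_\tau\to\Psi_0$ uniformly on $[0,1]^4$ as $\tau\to0$. Therefore $\Psi_0(\int g\,d\gamma)\ge0$. Now let $\eta\to0$ and $\theta\to1$. □

For the functions in Examples 2.3 and 2.4, with $\Gamma(0)=0$, inequality (4) is trivial when $\nu$ is a point mass.

## 3. Stability of log-concavity

For large sets, an elementary argument gives an explicit estimate without any reduction. It uses the passage to union and intersection known in additive number theory as Dyson's transform.

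**Proposition 3.1.** *Let $A,B$ be Borel sets with $m:=(\gamma(A)+\gamma(B))/2\in(\frac12,1)$. Then*
$$\gamma\Big(\frac{A+B}2\Big)\ge m+\frac{q_m}{8f(q_m)}\,\gamma(A\triangle B)^2.$$

*Proof.* Put $G(u):=M(m-u,m+u)$. Since $(A\cap B)+(A\cup B)\subset A+B$, inequality (3) bounds the left side below by $G(\gamma(A\triangle B)/2)$.

Write $q_{m\pm u}=h\pm\eta$. Then $h>0$ and $G'(u)=e^{\eta^2/2}\sinh(h\eta)\ge0$. In particular, $h\ge q_m$. Also,
$$2u=f(h)\int_{-\eta}^{\eta}e^{-ht-t^2/2}\,dt\le\frac{2f(h)}h\sinh(h\eta).$$
Thus $G'(u)\ge uq_m/f(q_m)$, and integration gives the assertion. □

This argument gives no gain for $m\le\frac12$. To treat all sets, we use the following case of the theorem of Figalli, van Hintum and Tiba [9].

*There is a constant $C_0$ with the following property. Let $n\le2$ and $0\le\delta\le1$. Let $u,v,w\ge0$ be measurable on $\mathbb R^n$, with $\int u=\int v=1$, $\int w=1+\delta$ and $w(\frac{x+y}2)\ge\sqrt{u(x)v(y)}$ for all $x,y$. Then there are a log-concave function $\ell$ and a vector $k$ such that*
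$$\|u-\ell\|_1+\|v(\cdot+k)-\ell\|_1\le C_0\sqrt\delta.\tag{5}$$

**Lemma 3.2.** *Put $\kappa:=(13C_0+6)^{-2}$. For compact $A,B\subset\mathbb R^n$ with $n\le2$,*
$$\gamma\Big(\frac{A+B}2\Big)\ge\sqrt{\gamma(A)\gamma(B)}\,\big(1+\kappa\,\gamma(A\triangle B)^2\big).\tag{6}$$

*Proof.* We may assume that $a:=\gamma(A)\ge b:=\gamma(B)>0$ and that the left side equals $(1+\delta)\sqrt{ab}$ with $\delta\le1$. Let $\varphi$ be the density of $\gamma$, and put
$$u:=1_A\varphi/a,\qquad v:=1_B\varphi/b,\qquad w:=1_{(A+B)/2}\,\varphi/\sqrt{ab}.$$
Then
$$w\Big(\frac{x+y}2\Big)\ge e^{\|x-y\|^2/8}\sqrt{u(x)v(y)}.\tag{7}$$
Take $\ell,k$ as in (5), and put $\varepsilon:=C_0\sqrt\delta$.

We first bound $k$, following an idea of Maurey [15]. Let $Y,Y'$ be independent with densities $u,v$, and let $g$ be 1-Lipschitz. Since $t(g(x)-g(y))/2\le\|x-y\|^2/8+t^2/2$, the Prékopa–Leindler inequality and (7) give
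$$\mathbb E\,e^{t(g(Y)-g(Y'))}\le(1+\delta)^2e^{t^2}\qquad\forall t\in\mathbb R.\tag{8}$$
By Jensen's inequality and optimization in $t$,
$$|\mathbb Eg(Y)-\mathbb Eg(Y')|\le3\sqrt\delta.$$

Write $k=\|k\|\theta$ with a unit vector $\theta$. Taking $t=\pm1$ in (8) yields
$$\mathbb P\big(|\theta^T(Y-Y')|>4\big)\le8e^{-3}<\tfrac12.$$
So $\mathbb P(|\theta^TY-y_0|\le4)\ge\frac12$ for some $y_0$. Let $g(x)$ be the truncation of $\theta^Tx-y_0$ to $[-5,5]$. The densities of $Y+k$ and $Y'$ differ by at most $\varepsilon$ in $L^1$, hence
$$\tfrac12\min\{\|k\|,1\}\le\mathbb Eg(Y+k)-\mathbb Eg(Y)\le5\varepsilon+3\sqrt\delta.\tag{9}$$

Next we bound the effect of the translation. The function $\tilde\ell:=\min\{\ell,\varphi/a\}$ is log-concave, and $\|u-\tilde\ell\|_1\le\varepsilon$. On each line parallel to $\theta$ it is unimodal, so its variation is at most twice its supremum. Therefore
$$\|\tilde\ell-\tilde\ell(\cdot-k)\|_1\le2f(0)\|k\|/a\le\|k\|/a.$$
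It follows that
$$\gamma(A\triangle B)\le a\|u-v\|_1\le3\varepsilon+\|k\|.$$
As the left side is at most one, (9) gives $\gamma(A\triangle B)\le(13C_0+6)\sqrt\delta$. □

**Theorem 3.3.** *Inequality (6) holds, with the same $\kappa$, for every $n$ and all Borel sets $A,B\subset\mathbb R^n$.*

*Proof.* Apply Proposition 2.5 to Example 2.3, using Lemma 3.2. Sets of full measure are covered by approximation from inside. □

The exponent 2 cannot be lowered at any probability level. For the intervals $[-r,r]\pm t$ with $t\to0$, the deficit in (2) has order $t^2$, while the symmetric difference has measure of order $t$.

## 4. Stability of the Ehrhard–Borell inequality

Equality in (3) occurs for identical convex sets and for parallel half-spaces. In high dimension, near equality does not imply closeness to either case. By the central limit theorem, the deficit tends to zero for the centered balls of radii $\sqrt n$ and $\sqrt n+1$. All three examples are nested, and this is the property that we show to be stable.

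We need the following case of the main theorem of [19].

*Let $\nu$ be a nondegenerate Gaussian distribution on $\mathbb R$. Let $U,V,W:\mathbb R\to(0,1)$ be continuous, with $W(\frac{x+y}2)\ge M(U(x),V(y))$ for all $x,y$ and $\int W\,d\nu=M(\int U\,d\nu,\int V\,d\nu)$. Then either $U=V=W$, or*
$$U(x)=F(ax+b),\quad V(x)=F(ax+b'),\quad W(x)=F\big(ax+\tfrac{b+b'}2\big),\quad b\ne b'.\tag{10}$$

We also need an inequality of Ruzsa [18] for Lebesgue measure. If $S,S'\subset\mathbb R$ are nonempty and compact, with $\operatorname{diam}S\le\operatorname{diam}S'=:L$ and $L>0$, then
$$|S+S'|\ge|S|+\min\{L,|S|+|S'|\}.\tag{11}$$
Indeed, assume $0,L\in S'$. Each residue class modulo $L$ that meets $S+S'$ contains more points of $S+S'$ than of $S$. By Kneser's inequality on the circle [13], these classes have measure at least $\min\{L,|S|+|S'|\}$.

**Lemma 4.1.** *For each $d>0$, the deficit in (3) is bounded away from zero over compact sets $A,B\subset\mathbb R$ with $d(A,B)\ge d$.*

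*Proof.* Suppose that the deficit tends to zero along such pairs $A_j,B_j$, and put $C_j:=(A_j+B_j)/2$. Along a subsequence, the three indicators have weak-$*$ limits $u,v,w$ in $L^\infty(\mathbb R)$. Their $\gamma$-integrals lie in $[d,1-d]$.

Let $U,V,W$ be their convolutions with $\nu:=\mathcal N(0,\frac12)$. Applying (3) for $\nu$ to $A_j-x$ and $B_j-y$, and passing to the limit, shows that the quoted theorem applies. Convolution with $\nu$ is injective. We distinguish the two cases.

*Case $u=v=w$.* Suppose that $u$ has a Lebesgue point with value $\theta\in(0,1)$. Apply (11) to the parts of $A_j,B_j$ in an interval of length $l$ centered there. Divide by $l$, and let first $j\to\infty$ and then $l\to0$. The normalized diameters tend to one, and we obtain
$$2\theta\ge\theta+\min\{1,2\theta\},$$
which is false. So $u=v$ is an indicator.

*Case (10), say with $b<b'$.* We have $U'(x)=\sqrt2\,\mathbb E[Zu(x+Z/\sqrt2)]$ with $Z\sim\mathcal N(0,1)$. For given $U(x)$, this is extremal when $u$ is the indicator of a half-line. Hence $|U'|\le\sqrt2\,I(U)$, that is, $|a|\le\sqrt2$.

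If $|a|<\sqrt2$, then $u,v,w$ have the form (10) themselves, with the parameters divided by $\sqrt{1-a^2/2}$. In particular $u>0$, so every $x$ is a limit of points $x_j\in A_j$. From $C_j\supset(x_j+B_j)/2$ we get $w(z)\ge v(2z-x)$ for all $x,z$. Taking $z=x$ contradicts $b<b'$. So $|a|=\sqrt2$, and $u,v$ are indicators of nested half-lines.

In both cases $u,v$ are indicators of nested sets. Weak-$*$ convergence of indicators to an indicator implies convergence in $L^1(\gamma)$. Thus $d(A_j,B_j)\to0$, a contradiction. □

To obtain an explicit bound for intervals, we introduce $\omega(x):=I'(x)/I(x)=-q_x/f(q_x)$. This function satisfies
$$\omega(1-x)=-\omega(x),\qquad\omega(x)\le\frac1x,\qquad\omega'=-\frac{1+q^2}{I^2}\le-2\pi.\tag{12}$$

**Lemma 4.2.** *Let $x_1,x_2,x_3>0$ have sum one, and put $\omega_i:=\omega(x_i)$. Then $\omega_i+\omega_j>0$ for $i\ne j$, and*
$$E:=\omega_1\omega_2+\omega_1\omega_3+\omega_2\omega_3\ge1.$$

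*Proof.* By (12), $\omega_i+\omega_j\ge2\pi(1-x_i-x_j)>0$. On $(0,\frac12)$, put $\sigma:=-q$ and $\rho:=1/\omega$. Then $\rho(0+)=0$, and $\rho'=1+\sigma^{-2}$ is increasing. So $x\omega(x)$ is decreasing there. Assume $x_1\le x_2\le x_3$.

If $x_3\le\frac12$, then
$$E\ge\omega_1(\omega_2+\omega_3)\ge2\pi x_1\omega_1\ge\tfrac{2\pi}3\,\omega(\tfrac13)\ge1.$$

Otherwise $x:=x_1+x_2<\frac12$, and
$$\frac{E}{\omega_1\omega_2\,\omega(x)}=\rho(x)-\rho(x_2)-\rho(x_1)=\int_0^{x_1}\big(\sigma(x_2+u)^{-2}-\sigma(u)^{-2}\big)\,du.$$
Since $\sigma'=-1/I$, we have $\sigma(u)-\sigma(x_2+u)\ge k:=x/(2I(x))$. The integrand is therefore at least $\sigma(x_2+u)^{-2}\,k/(\sigma(x_2)+k)$. Chebyshev's integral inequality for two decreasing functions gives
$$\int_{x_2}^x\sigma(u)^{-2}\,du=\int_{\sigma(x)}^{\sigma(x_2)}\frac{f(y)}{y^2}\,dy\ge\frac{x_1}{\sigma(x)\sigma(x_2)}.$$
Consequently,
$$E\ge\frac{x_1\omega_1}{I(x_2)I(x)+\sigma(x_2)I(x_2)\cdot2I(x)^2/x}.$$
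The numerator is at least $\omega(\frac14)/4>\frac12$. The Cauchy–Schwarz inequality, applied to $I(x)=\mathbb E[Z1_{\{Z>\sigma(x)\}}]$, gives $I(x)^2\le x/2$. So the denominator is at most $f(0)^2+f(1)<\frac12$. □

**Lemma 4.3.** *For compact intervals $A,B$ and $d:=d(A,B)$, the deficit in (2) is at least $\frac\pi4d^3$, and the deficit in (3) is at least $d^3/320$.*

*Proof.* Let $d>0$. After exchanging and reflecting the intervals, we have $\gamma(A)\le\gamma(B)$ and
$$(1-t)A+tB=[\alpha(t),\beta(t)],$$
with increasing affine functions $\alpha,\beta$. Put $a:=F\circ\alpha$, $b:=F\circ\beta$ and $p:=b-a$. Then $a$ and $b$ each increase by at least $d$ on $[0,1]$, and $d\le p(0)\le p(1)\le1-d$.

*The deficit in (2).* For $u\in[0,1]$, define $x(u),y(u)$ by
$$F(x)=a(0)+up(0),\qquad F(y)=a(1)+up(1).$$
Then $F(y)-F(x)\ge d$, so $y-x\ge\sqrt{2\pi}\,d$. Hence
$$\gamma\Big(\frac{A+B}2\Big)=\int_0^1f\Big(\frac{x+y}2\Big)\frac{x'+y'}2\,du\ge\int_0^1e^{(y-x)^2/8}\sqrt{f(x)x'f(y)y'}\,du\ge e^{\pi d^2/4}\sqrt{p(0)p(1)}.$$
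The first assertion follows because $\sqrt{p(0)p(1)}\ge d$.

*The deficit in (3).* Put $h:=F^{-1}\circ p$. Differentiating twice gives
$$-I(p)h''=\omega(a)a'^2+\omega(1-b)b'^2+\omega(p)(b'-a')^2.$$
Apply Lemma 4.2 to the numbers $a$, $1-b$, $p$. By the arithmetic-geometric mean inequality and $\omega(p)\le1/p$,
$$-I(p)h''\ge2\Big(\sqrt{\omega(p)^2+1}-\omega(p)\Big)a'b'\ge\tfrac45\,p\,a'b'.$$
So $h$ is concave and $p\ge d$ throughout. As $x/I(x)$ is increasing,
$$\varepsilon:=h(\tfrac12)-\frac{h(0)+h(1)}2\ge\frac{2d}{5I(d)}\int_0^1\min\{t,1-t\}\,a'b'\,dt.\tag{13}$$

Let $\mu:=a(1)-a(0)\ge d$, and let $[t_1,t_2]$ be the interval on which $a$ runs through the middle half of its range. Since $a'=\alpha'I(a)$ is a positive concave function of $a$, we have $a'\ge\frac14\max a'$ on $[t_1,t_2]$. Also $\min\{t,1-t\}\max a'\ge\mu/4$ there. Thus
$$\min\{t,1-t\}\,a'(t)\ge d/16\qquad\forall t\in[t_1,t_2].$$
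The concave function $h$ exceeds its nondecreasing chord by at most $2\varepsilon$. Hence $p(t_1)-p(t_2)\le2f(0)\varepsilon\le\varepsilon$, and
$$b(t_2)-b(t_1)\ge d/2-\varepsilon.$$
If $\varepsilon\le d/4$, then (13) gives $\varepsilon I(d)\ge d^3/160$. If $\varepsilon>d/4$, the same bound follows from $I(d)\ge2f(0)d$.

Finally, $M(p(0),p(1))\in[d,1-d]$. Either the deficit exceeds $d/2$, or $f\ge I(d/2)\ge I(d)/2$ on $[h(\frac12)-\varepsilon,h(\frac12)]$. In the latter case the deficit is at least $\varepsilon I(d)/2\ge d^3/320$. □

**Theorem 4.4.** *There is a convex nondecreasing function $\Gamma$, with $\Gamma(0)=0$ and $\Gamma(t)>0$ for $t>0$, such that for every $n$ and all Borel sets $A,B\subset\mathbb R^n$ with measures in $(0,1)$,*
$$\gamma\Big(\frac{A+B}2\Big)\ge M(\gamma(A),\gamma(B))+\Gamma(d(A,B)).\tag{14}$$
*If $A$ and $B$ are convex, then*
$$\gamma\Big(\frac{A+B}2\Big)\ge M(\gamma(A),\gamma(B))+\frac{d(A,B)^3}{320},\qquad\gamma\Big(\frac{A+B}2\Big)\ge\sqrt{\gamma(A)\gamma(B)}+\frac\pi4\,d(A,B)^3.\tag{15}$$

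*Proof.* Let $\Gamma_0(d)$ be the infimum of the deficits in Lemma 4.1, truncated at one. It is positive and nondecreasing for $d>0$. So $\Gamma(t):=\int_0^t\Gamma_0$ has the stated properties, and $\Gamma\le\Gamma_0$ on $(0,1]$.

Thus (14) holds for compact subsets of the line. By Lemma 4.3, (15) holds for compact intervals. Since
$$d(A,B)=\min\{\gamma(A),\gamma(B)\}-\gamma(A\cap B),$$
Proposition 2.5 and Example 2.4 give all three inequalities in every dimension. □

**Example 4.5.** For $A=[-r,0]$ and $B=[0,r]$, both deficits equal $2F(r/2)-F(r)-\frac12$. As $r\to0$, this is asymptotic to $\frac\pi4d(A,B)^3$. So the exponent 3 and the constant $\pi/4$ in (15) cannot be improved.

## 5. Curvature of Gaussian distribution functions

Let $\Phi^R$ be the distribution function of $\xi\sim\mathcal N(0,R)$, where $R$ is a positive definite correlation matrix. Put
$$\|a\|_z:=\sum_{i=1}^s|a_i|\,\frac{\partial\Phi^R}{\partial z_i}(z).$$
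The weights can be computed by the reduction formula used in [10]. Some weighting is necessary, because the curvature in the $i$-th coordinate tends to zero as $z_i\to\infty$.

**Corollary 5.1.** *For every $s$, every such $R$ and all $z,a\in\mathbb R^s$,*
$$-a^T\nabla^2(\log\Phi^R)(z)\,a\ge8\kappa\,\|a\|_z^2.$$
*If $p:=\Phi^R(z)>\frac12$, then also*
$$-a^T\nabla^2\Phi^R(z)\,a\ge\frac{q_p}{f(q_p)}\,\|a\|_z^2,$$
*with equality for $s=1$.*

*Proof.* The orthants $\{y\le z\pm ta\}$ have midpoint set $\{y\le z\}$. With $|a|$ taken componentwise and $t>0$, their symmetric difference has probability
$$\Phi^R(z+ta)+\Phi^R(z-ta)-2\Phi^R(z-t|a|)=2t\|a\|_z+O(t^2).$$
Compare terms of order $t^2$ in Theorem 3.3 and Proposition 3.1. □

For a symmetric convex set $K$ and a unit vector $v$, the *convex influence* of [4] is
$$\operatorname{Inf}_v[K]:=\frac1{\sqrt2}\int_K\big(1-(v^Tx)^2\big)\,d\gamma(x).$$
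Conjecture 2 of [4] asserts that a direction of small influence is almost irrelevant to $K$, uniformly in the dimension. Related estimates in Wasserstein distance are due to Courtade and Fathi [3], and to Eldan and Mikulincer in an appendix to [4]. The next result proves the conjecture.

**Corollary 5.2.** *Let $n\ge2$, and let $K\subset\mathbb R^n$ be symmetric and convex with $\operatorname{Inf}_v[K]\le\varepsilon$. Then there is a symmetric convex set $L=L+\mathbb Rv$ with $\gamma(K\triangle L)\le(\varepsilon/\kappa)^{1/3}$.*

*Proof.* For $y\perp v$, let $k(y)$ be the Gaussian measure of the interval $\{t:y+tv\in K\}$. The function $k$ is even and log-concave. Put $L:=\{k\ge\frac12\}+\mathbb Rv$, or $L:=\mathbb Rv$ if that set is empty. Then
$$\theta:=\gamma(K\triangle L)=\int_{v^\perp}\min\{k,1-k\}\,d\gamma\le\gamma(K).$$
An interval with endpoints $\alpha<\beta$ and measure $k$ satisfies
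$$f(\alpha)+f(\beta)\ge I(k)\ge2f(0)\min\{k,1-k\}.$$
By Fatou's lemma, as $t\downarrow0$,
$$\gamma\big((K+tv)\triangle(K-tv)\big)\ge4f(0)\theta t-o(t).$$
Moreover, $\gamma(K\pm tv)=\gamma(K)-t^2\operatorname{Inf}_v[K]/\sqrt2+o(t^2)$. Theorem 3.3 now gives
$$\frac\varepsilon{\sqrt2}\ge\frac8\pi\,\kappa\,\gamma(K)\,\theta^2\ge\kappa\theta^3.\qquad□$$

The exponent $\frac13$ is optimal. The slab $\{|x_2-rx_1|\le r\}$ has influence of order $r^3$ in the first coordinate direction. Its distance from the sets invariant in that direction has order $r$.

## 6. Sensitivity of solutions to probabilistically constrained optimization problems

Let $\xi$ be Gaussian with positive variances, so that its distribution function $F_\xi$ is continuous. Let $\eta$ be any random vector whose Kolmogorov distance from $\xi$ satisfies
$$\sup_z|F_\xi(z)-F_\eta(z)|\le\Delta,\qquad\Delta>0.$$
We measure the distance between decisions by
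$$D(x,x'):=\mathbb P\big(\{Tx\ge\xi\}\,\triangle\,\{Tx'\ge\xi\}\big).$$
A perturbation can make (1) infeasible. We therefore first relax the level of the perturbed problem by $\Delta$.

**Theorem 6.1.** *Let $\bar x$ solve (1) with $p\in(0,1)$, and assume that $X$ contains a point of smaller cost. Let $\hat x$ solve (1) with $\eta$ in place of $\xi$ and $p-\Delta$ in place of $p$. Then*
$$D(\hat x,\bar x)^2\le\frac{2\Delta}{\kappa p}\quad\text{if }\Delta\le\frac p4,\qquad\quad D(\hat x,\bar x)^2\le\frac{8f(q_{p-\Delta})}{q_{p-\Delta}}\,\Delta\quad\text{if }p-\Delta>\frac12.$$

*Proof.* Every $x\in X$ with $c^Tx\le c^T\bar x$ satisfies $F_\xi(Tx)\le p$. Otherwise, a short step from $x$ toward the cheaper point would contradict the optimality of $\bar x$. In particular, $F_\xi(T\bar x)=p$.

Since $\bar x$ is feasible for the perturbed problem, $c^T\hat x\le c^T\bar x$. So $(\hat x+\bar x)/2$ has reliability at most $p$, and $p-2\Delta\le F_\xi(T\hat x)\le p$. Theorem 3.3 yields
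$$1+\kappa D(\hat x,\bar x)^2\le(1-2\Delta/p)^{-1/2}\le1+2\Delta/p$$
for $\Delta\le p/4$. The second estimate follows from Proposition 3.1 with $m\ge p-\Delta$. □

Without deterministic constraints, as in [10], the two problems can be compared at the same level.

**Corollary 6.2.** *Let $X=\mathbb R^N$, $c\ne0$ and $\operatorname{rank}T=s$, and let $\xi$ have a positive definite covariance matrix. Assume $\frac12<p<p+\Delta<1$. If $\bar x$ and $\hat x$ solve (1) at level $p$ for $\xi$ and $\eta$, respectively, then*
$$D(\hat x,\bar x)\le\Delta+\sqrt{8\Delta\,f(q_p)/q_p}.$$

*Proof.* The optimality condition at $\bar x$ gives $c=T^T\lambda$ with $\lambda>0$ componentwise. Hence
$$V(r):=\min\{\lambda^Ty\mid F_\xi(y)\ge r\}$$
is attained and strictly increasing on $(0,1)$. By (3), $V\circ F$ is convex.

Let $x'$ solve the problem for $\xi$ at level $r:=p+\Delta$, and put $u:=\mathbb P(\xi\le T\bar x,\ \xi\not\le Tx')$. The componentwise minimum of $T\bar x$ and $Tx'$ has reliability $p-u>0$. Their componentwise maximum has reliability at least $r+u$, so $r+u<1$. These two vectors have the same total cost as the original pair, whence
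$$V(r+u)-V(r)\le V(p)-V(p-u).\tag{16}$$

Suppose $u>0$. Since $I(r+t)<I(p-t)$ for $0\le t\le u$, we have $q_{r+u}-q_r>q_p-q_{p-u}$. As $V\circ F$ is convex and strictly increasing, this contradicts (16).

So $u=0$ and $D(\bar x,x')=\Delta$. Apply Theorem 6.1 at level $r$ and use the triangle inequality. □

**Example 6.3.** Under the assumptions of Corollary 6.2, let $p=0.99$ and $\Delta=10^{-4}$. Then $f(q_p)/q_p\approx0.01146$, so $D(\hat x,\bar x)\le0.0032$, whatever the number of inequalities, their correlations and the costs.
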